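\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{A Larger Achievable Rate Region for the Multiple-Access Channel with Independent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-user discrete memoryless multiple-access channel (MAC) with independent states, each known non-causally at one transmitter, is studied. We derive a single-letter achievable rate region that contains the quasi-group code region of Heidari, Shirani and Pradhan and the finite-field region of Padakandla and Pradhan. In the new scheme, the encoders may scan their states in opposite directions of time. On a binary channel for which the earlier regions contain only $(0,0)$, the new region is $R_1+R_2\leq 1/4$, and this is the capacity region. For every channel without cost constraints, the new region gives both users positive rates whenever any code does. On a family of channels with growing alphabets, its sum-rate is within $\log_2 3$ bits of the sum-capacity, while the extension of the earlier regions to any fixed number of letters achieves a vanishing fraction of it.
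\end{abstract}

\section{Introduction}
When the state of a single-user channel is known in advance at the transmitter, the capacity is given by the formula of Gel'fand and Pinsker \cite{GP},
\begin{align*}
\max_{p(u,x|s)} I(U;Y)-I(U;S).
\end{align*}
No such formula is known for the MAC with two independent states, one known at each transmitter. Jafar \cite{Jafar} obtained an inner bound by applying random binning at each encoder. Philosof and Zamir \cite{PZ} showed that linear codes do better on the binary doubly dirty MAC. Padakandla and Pradhan \cite{PP} extended this idea to arbitrary channels using coset codes and group codes; see also \cite{Pad}. Heidari, Shirani and Pradhan \cite{HSP,HSP2} then derived a region based on \textit{quasi-group codes} (QGC). To our knowledge, the regions in \cite{PP,HSP,HSP2} are the best single-letter inner bounds known for this problem.

These works refine the algebraic structure of the bins. We show that they share a limitation that does not depend on this structure. Consider the \textit{switch channel}, which has binary inputs, uniform binary states, and two links
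\begin{align*}
A=S_1\oplus X_2,\qquad B=S_2\oplus X_1.
\end{align*}
At each time, a fair coin seen only by the receiver determines which one of the two links is observed. We prove that all the regions above reduce to $\{(0,0)\}$ on this channel. Nevertheless, communication is possible. Given codewords $(V_{1,t})$ and $(V_{2,t})$, let the first encoder use its previous state and the second encoder its next state:
\begin{align*}
X_{1,t}=V_{1,t}\oplus S_{1,t-1},\qquad X_{2,t-1}=V_{2,t}\oplus S_{2,t}.
\end{align*}
Then $A_{t-1}\oplus B_t=V_{1,t}\oplus V_{2,t}$, and the receiver observes this sum a quarter of the time.

In this work, we develop this observation into a coding scheme for every two-user MAC with finite alphabets and independent states. Each encoder carries a register along its state sequence, forward or backward in time, and the decoder has a register of its own. The results are as follows.
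\begin{itemize}
\item We derive a single-letter region $\mathcal{R}$ that contains the region of \cite[Theorem 2]{HSP} and the finite-field region of \cite{PP} (Theorem \ref{thm:main} and Corollary \ref{cor:contains}).
\item Suppose each cost budget exceeds the least possible cost. Then both users can have positive rates if and only if the channel law depends on both inputs, and in that case $\mathcal{R}$ contains such a rate pair (Theorem \ref{thm:positive}).
\item $\mathcal{R}$ is the capacity region of a class of two-link channels satisfying a less-noisy condition (Theorem \ref{thm:crossed}). The class includes the switch channel, whose sum-capacity is $1/4$.
\item For each finite field of size $2^\nu\geq 16$, there is a channel on which $\mathcal{R}$ achieves the sum-rate $\sqrt{\nu}/2$, within $\log_2 3$ of the sum-capacity. On it, the $k$-letter extensions of the earlier regions achieve at most $k-1+\log_2 3$ (Theorem \ref{thm:fading}).
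\end{itemize}

Several ingredients come from earlier work. The outer code is the QGC of \cite{HSP}, with independent translations as in \cite{Pad}; its extension to non-cyclic groups was anticipated in \cite{HSP2}. We analyze it by the change-of-measure method of \cite{YAG,SCP}. Sending information about past states over a MAC is the idea behind the strictly causal schemes of Lapidoth and Steinberg \cite{LS} and of Li, Simeone and Yener \cite{LSY}. Single-letter regions with a stationarity condition appear in \cite{Han,VP}. Gains from coding across letters are known in other problems, for instance \cite{NXY,TW}.

Section II gives the model and an upper bound on the earlier regions. Section III introduces chained test channels. Section IV contains the main results, Section V treats two examples, and Section VI concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
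All alphabets are finite, logarithms are to base $2$, and rates are non-negative. Let $G$ be a finite Abelian group. By $\mathcal{F}(G)$ we denote the set of subgroups that every endomorphism of $G$ maps into themselves. For $F\in\mathcal{F}(G)$, we write $[a]_F$ for the coset $a+F$, and we apply this map to vectors coordinatewise. For $G=\ZZ_{p^r}$, these subgroups are $p^j\ZZ_{p^r}$, $0\leq j\leq r$. For the additive group of a finite field, they are $\{0\}$ and $G$. Throughout, $V_i$ and $W_i$ take values in $G$, and $T\triangleq V_1+V_2$.

\subsection{Model}
The channel is memoryless with law $P(y|x_1,x_2,s_1,s_2)$. The state pairs are i.i.d.\ with PMF $p(s_1)p(s_2)$, and every state letter has positive probability. User $i$ has a cost function $c_i:\mathcal{X}_i\times\mathcal{S}_i\to[0,\infty)$ and a budget $\tau_i$. The messages $M_i$ are uniform on $\{1,\dots,\Theta_i\}$, and are independent of each other and of the states.

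\begin{definition}
A code of length $n$ consists of encoders $(M_i,S_i^n)\mapsto X_i^n$, $i=1,2$, and a decoder that estimates $(M_1,M_2)$ from $Y^n$. A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with error probability at most $\epsilon$ such that
\begin{align*}
\frac1n\log\Theta_i\geq R_i-\epsilon,\qquad \frac1n\sum_{t=1}^n\EE\, c_i(X_{i,t},S_{i,t})\leq\tau_i+\epsilon,\qquad i=1,2.
\end{align*}
The capacity region $\mathcal{C}$ is the set of achievable pairs.
\end{definition}

\subsection{The Known Rate Regions}
The following is the result that we improve. It is stated for comparison, and is not used in our achievability proof.

\begin{proposition}[{\cite[Theorem 2]{HSP}}]\label{prop:HSP}
Let $G=\ZZ_{p^r}$, and consider a PMF
\begin{align*}
p(q)\Big[\prod_{i=1,2}p(s_i)p(w_i|q)p(u_i,v_i,x_i|s_i,q)\Big]P(y|x_1,x_2,s_1,s_2)
\end{align*}
with $\EE\, c_i(X_i,S_i)\leq\tau_i$. The pairs satisfying
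\begin{align*}
R_1&\leq I(U_1;Y|U_2Q)-I(U_1;S_1|Q)+\Gamma_{QGC},\\
R_2&\leq I(U_2;Y|U_1Q)-I(U_2;S_2|Q)+\Gamma_{QGC},\\
R_1+R_2&\leq I(U_1U_2;Y|Q)-I(U_1;S_1|Q)-I(U_2;S_2|Q)+\Gamma_{QGC}
\end{align*}
are achievable, where
\begin{align*}
\Gamma_{QGC}=\log|G|-H(T|YU_1U_2Q)-\max_{i,\,F\neq G}\frac{H(W_1+W_2|Q)}{H([W_i]_F|Q)}\Big(\log|G/F|-H([V_i]_F|U_iS_iQ)\Big).
\end{align*}
\end{proposition}
A term with zero denominator is read as $0$ if its last factor vanishes, and as $+\infty$ otherwise.

In the finite-field region of \cite{PP}, $G$ is the additive group of a field, and $\Gamma_{QGC}$ is replaced by $\min_iH(V_i|U_iS_iQ)-H(T|YU_1U_2Q)$. Its sum-rate bound is therefore
\begin{align}\label{eq:ideal}
R_1+R_2\leq I(U_1U_2;Y|Q)-\sum_{i=1,2}I(U_i;S_i|Q)+\min_{i=1,2}H(V_i|U_iS_iQ)-H(T|YU_1U_2Q).
\end{align}
Jafar's region is the case of constant $V_1,V_2$. The group code and QGC regions of \cite{PP,HSP,HSP2} also satisfy \eqref{eq:ideal}, since their additional subgroup constraints only lower the rate. In Proposition \ref{prop:HSP}, for example, keep only $F=\{0\}$ and use $H(W_1+W_2|Q)\geq H(W_i|Q)$. We call all of these the \textit{earlier regions}. The \textit{$k$-letter extension} of a region is obtained by applying it to $k$ uses of the channel and dividing the rates by $k$.

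To bound all these regions at once, define
\begin{align}\label{eq:Sigma}
\Sigma_k\triangleq\frac1k\sup\Big\{I(J_1J_2;Y^k|Q)-\max_{i=1,2}I(J_i;S_i^k|Q)\Big\},
\end{align}
where the supremum is over all finite auxiliary alphabets and all PMFs $p(q)\prod_i p(s_i^k)p(j_i,x_i^k|s_i^k,q)$.

\begin{lem}\label{lem:Sigma}
For every finite Abelian group $G$, the right-hand side of \eqref{eq:ideal} is at most $\Sigma_1$. Hence $R_1+R_2\leq\Sigma_k$ on the closed convex hull of the $k$-letter extensions of the earlier regions.
\end{lem}
\begin{proof}
The variables of the two users are independent given $Q$, so $H(V_i|U_iQ)\leq H(T|U_1U_2Q)$. Therefore
\begin{align*}
H(V_i|U_iS_iQ)-H(T|YU_1U_2Q)\leq I(T;Y|U_1U_2Q)-I(V_i;S_i|U_iQ).
\end{align*}
Thus, for each $i$, the right-hand side of \eqref{eq:ideal} is at most $I(U_1U_2T;Y|Q)-I(U_iV_i;S_i|Q)$. Take $J_i=(U_i,V_i)$. The same argument applies to $k$ channel uses.
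\end{proof}

\section{Chained Test Channels}
We attach two registers to each user in each time slot. The register $K_i$ is shared with the preceding slot, and $K_i'$ with the following slot. The decoder's register is $Z$ before the slot and $Z'$ after it.

\begin{definition}\label{def:chain}
A chained test channel consists of a finite Abelian group $G$, a map $\psi$, and a PMF
\begin{align}\label{eq:pmf}
p(q)\Big[\prod_{i=1,2}p(w_i|q)\,p(k_i,k_i',s_i,u_i,v_i,x_i|q)\Big]p(z|k_1,k_2,q)\,P(y|x_1,x_2,s_1,s_2)
\end{align}
with the following properties.
\begin{enumerate}
\item For each $i$, one of $K_i,K_i'$ is designated as the incoming register $N_i$. The state $S_i$ has PMF $p(s_i)$ and is independent of $(N_i,Q)$.
\item With $Z'\triangleq\psi(Z,Y,U_1,U_2,T,Q)$, the tuples $(Q,K_1',K_2',Z')$ and $(Q,K_1,K_2,Z)$ have the same distribution.
\item $\EE\, c_i(X_i,S_i)\leq\tau_i$ for $i=1,2$.
\end{enumerate}
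\end{definition}
User $i$ works forward in time if $N_i=K_i$, and backward in time if $N_i=K_i'$.

\begin{remark}\label{rem:lastoutput}
If $(Q,K_i')$ and $(Q,K_i)$ have the same distribution for each $i$, then property 2) can always be met. Take $Z'=Y$, and let $p(z|k_1,k_2,q)=\Pr\{Y=z\,|\,K_1'=k_1,K_2'=k_2,Q=q\}$. This is not circular, because the law of $(Q,K_1',K_2',Y)$ does not involve $p(z|k_1,k_2,q)$.
\end{remark}

A \textit{chain of length $L$} is generated as follows. Draw $(Q,K_{1,0},K_{2,0},Z_0)$ from the law of $(Q,K_1,K_2,Z)$. For $t=1,\dots,L$, and independently for the two users, draw $(K_{i,t},S_{i,t},U_{i,t},V_{i,t},X_{i,t})$ from $p(k_i',s_i,u_i,v_i,x_i|k_i,q)$ at $(k_i,q)=(K_{i,t-1},Q)$. Then draw $Y_t$ from the channel, and put
\begin{align*}
T_t=V_{1,t}+V_{2,t},\qquad Z_t=\psi(Z_{t-1},Y_t,U_{1,t},U_{2,t},T_t,Q).
\end{align*}
For $\mathcal{I}\subseteq\{1,2\}$, write $U_{\mathcal{I}}=(U_i:i\in\mathcal{I})$. The next lemma provides the entropy bounds needed for covering and for packing.

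\begin{lem}\label{lem:chain}
With the registers marginalized out, the PMF of the chain factors as
\begin{align}\label{eq:factor}
p(q)\prod_{i=1,2}\Big[p(u_i^L,v_i^L,x_i^L|s_i^L,q)\prod_{t=1}^Lp(s_{i,t})\Big]\prod_{t=1}^LP(y_t|x_{1,t},x_{2,t},s_{1,t},s_{2,t}).
\end{align}
Moreover, for $i=1,2$, all $F\in\mathcal{F}(G)$ and all $\mathcal{I}\subseteq\{1,2\}$,
\begin{align}
H(U_i^L[V_i^L]_F|S_i^LQ)&\geq L\,H(U_i[V_i]_F|S_iN_iQ),\label{eq:enc}\\
H(U_{\mathcal{I}}^LT^L|U_{\mathcal{I}^c}^LY^LQ)&\leq L\,H(U_{\mathcal{I}}T|U_{\mathcal{I}^c}YZQ)+\log|\mathcal{Z}|.\label{eq:dec}
\end{align}
\end{lem}
\begin{proof}
By property 2) and induction, the variables of each slot $t$ have the law given by \eqref{eq:pmf}, with $(K_{i,t-1},K_{i,t},Z_{t-1})$ in the role of $(K_i,K_i',Z)$.

Given $Q=q$, the sequences of the two users are independent. Fix one user and drop the index $i$. Let $\pi(\cdot|q)$ be the common conditional law of $K$ and $K'$. On its support, the PMF of this user's sequences is
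\begin{align*}
\frac{\prod_{t=1}^Lp(k_{t-1},k_t,s_t,u_t,v_t,x_t|q)}{\prod_{t=1}^{L-1}\pi(k_t|q)}.
\end{align*}
By property 1), this equals
\begin{align*}
&\pi(k_0|q)\prod_{t=1}^Lp(s_t)\,p_{K'UVX|KSQ}(k_t,u_t,v_t,x_t|k_{t-1},s_t,q)&&\text{if }N=K,\\
&\pi(k_L|q)\prod_{t=1}^Lp(s_t)\,p_{KUVX|K'SQ}(k_{t-1},u_t,v_t,x_t|k_t,s_t,q)&&\text{if }N=K'.
\end{align*}
So the sequences can be produced by first drawing i.i.d.\ states, independent of $Q$, and then visiting the slots in increasing order in the first case, or in decreasing order in the second. This proves \eqref{eq:factor}.

Given $Q$, $S_t$ and the incoming register of slot $t$, the pair $(U_t,V_t)$ is independent of the other states and of the pairs produced before it. Expand the left-hand side of \eqref{eq:enc} by the chain rule in the order of the visits, and condition each term further on the incoming register. This gives \eqref{eq:enc}.

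For \eqref{eq:dec}, conditioning on $Z_0$ lowers the left-hand side by at most $\log|\mathcal{Z}|$. Now expand in increasing order of $t$. Since $Z_{t-1}$ is a function of $(Z_0,Q,Y^{t-1},U_1^{t-1},U_2^{t-1},T^{t-1})$, the $t$th term is at most $H(U_{\mathcal{I},t}T_t|U_{\mathcal{I}^c,t}Y_tZ_{t-1}Q)$.
\end{proof}

\section{Main Results}
We first derive the new rate region and compare it with the earlier ones. We then use it to determine when both users can communicate.

\begin{theorem}\label{thm:main}
Consider a MAC with independent states and a chained test channel for it. Let $\kappa\geq0$ satisfy
\begin{align}\label{eq:kappa}
\kappa H([W_i]_F|Q)\geq\log|G/F|-H([V_i]_F|U_iS_iN_iQ),\qquad i=1,2,\quad F\in\mathcal{F}(G),
\end{align}
and define
\begin{align*}
\Gamma\triangleq\log|G|-H(V_1+V_2|YZU_1U_2Q)-\kappa H(W_1+W_2|Q).
\end{align*}
Then every rate pair satisfying the following bounds is achievable:
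\begin{align*}
R_1&\leq I(U_1;YZ|U_2Q)-I(U_1;S_1N_1|Q)+\Gamma,\\
R_2&\leq I(U_2;YZ|U_1Q)-I(U_2;S_2N_2|Q)+\Gamma,\\
R_1+R_2&\leq I(U_1U_2;YZ|Q)-I(U_1;S_1N_1|Q)-I(U_2;S_2N_2|Q)+\Gamma.
\end{align*}
\end{theorem}
We denote by $\mathcal{R}$ the closed convex hull of all these pairs. By time-sharing, the theorem gives $\mathcal{R}\subseteq\mathcal{C}$.

\begin{proof}
Append to each $U_i$ an independent uniform bit, which $\psi$ ignores. This changes none of the bounds, so we may assume $H(U_i|S_iN_iQ)\geq1$. Since $U_1$ and $U_2$ are independent given $Q$, the three bounds can be written as
\begin{align}\label{eq:rewritten}
\sum_{i\in\mathcal{I}}R_i\leq\sum_{i\in\mathcal{I}}H(U_i|S_iN_iQ)+\log|G|-\kappa H(W_1+W_2|Q)-H(U_{\mathcal{I}}T|U_{\mathcal{I}^c}YZQ)
\end{align}
for $\emptyset\neq\mathcal{I}\subseteq\{1,2\}$. The pair $(0,0)$ is achievable by property 3), so assume $R_1+R_2>0$. Call $\mathcal{I}$ \textit{active} if $\sum_{i\in\mathcal{I}}R_i>0$. After multiplying both rates by a factor arbitrarily close to one, \eqref{eq:rewritten} is strict for every active $\mathcal{I}$.

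Take a chain of length $L$, and put
\begin{align*}
l=\lceil\kappa L\rceil,\qquad \rho_i=LH(U_i|S_iN_iQ)-1\geq0.
\end{align*}
Given $Q$, let $W_1^l$ and $W_2^l$ be i.i.d.\ according to $p(w_1|q)$ and $p(w_2|q)$, independent of each other and of the chain. By \eqref{eq:enc} and \eqref{eq:kappa},
\begin{align}\label{eq:cover}
H(U_i^L[V_i^L]_F[W_i^l]_F|S_i^LQ)\geq\rho_i+L\log|G/F|+1,\qquad F\in\mathcal{F}(G).
\end{align}
By \eqref{eq:dec}, we can fix $L$ so large that, for every active $\mathcal{I}$,
\begin{align}\label{eq:pack}
L\sum_{i\in\mathcal{I}}R_i+H(U_{\mathcal{I}}^LT^L|U_{\mathcal{I}^c}^LY^LQ)+lH(W_1+W_2|Q)<\sum_{i\in\mathcal{I}}\rho_i+L\log|G|.
\end{align}
Let $\mathsf{P}$ be the law of $n$ independent copies of these variables, without the registers. Bold letters denote the concatenated sequences. The code has length $nL$, and $\Theta_i=\lfloor2^{nLR_i}\rfloor$.

\textbf{Codebook Construction:}
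Draw $\mathbf{q}$ from $\mathsf{P}$, and draw a uniformly random homomorphism $\phi:G^{nl}\to G^{nL}$. For each user $i$, message $m$ and sequence $\mathbf{u}\in\mathcal{U}_i^{nL}$, draw a table entry with two parts. The first is a flag $\theta_i(m,\mathbf{u})\in\{0,1\}$, equal to one with probability $2^{-n\rho_i}$. The second is a uniform translation $\mathbf{b}_i(m,\mathbf{u})\in G^{nL}$. All these choices are independent. The bin of $m$ is
\begin{align*}
\mathcal{B}_i(m)=\big\{(\mathbf{u},\mathbf{v},\mathbf{w}):\ \theta_i(m,\mathbf{u})=1,\ \mathbf{v}=\phi(\mathbf{w})+\mathbf{b}_i(m,\mathbf{u})\big\}.
\end{align*}

\textbf{Encoding:}
Suppose encoder $i$ has message $m_i$ and state $\mathbf{s}_i$. For $\xi=(\mathbf{u},\mathbf{v},\mathbf{w})$, let
\begin{align*}
\lambda_i(\xi)=2^{n\rho_i}|G|^{nL}\,\mathbf{1}\{\xi\in\mathcal{B}_i(m_i)\},\qquad
\Lambda_i=\sum_\xi\mathsf{P}(\xi|\mathbf{s}_i,\mathbf{q})\lambda_i(\xi).
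\end{align*}
The encoder selects $\xi_i=(\mathbf{u}_i,\mathbf{v}_i,\mathbf{w}_i)$ with probability $\mathsf{P}(\xi_i|\mathbf{s}_i,\mathbf{q})\lambda_i(\xi_i)/\Lambda_i$, and sends $\mathbf{x}_i$ drawn from $\mathsf{P}(\mathbf{x}_i|\xi_i,\mathbf{s}_i,\mathbf{q})$. If $\Lambda_i=0$, it acts arbitrarily.

\textbf{Decoding:}
A \textit{candidate} is a tuple $(\tilde m_1,\tilde m_2,\tilde{\mathbf{u}}_1,\tilde{\mathbf{u}}_2,\tilde{\mathbf{v}},\tilde{\mathbf{w}})$ such that $(\mathbf{q},\tilde{\mathbf{u}}_1,\tilde{\mathbf{u}}_2,\tilde{\mathbf{v}},\mathbf{y})$ is $\epsilon$-typical for $(Q,U_1^L,U_2^L,T^L,Y^L)$, and $(\mathbf{q},\tilde{\mathbf{w}})$ is $\epsilon$-typical for $(Q,W_1^l+W_2^l)$. It is \textit{accepted} if
\begin{align*}
\theta_1(\tilde m_1,\tilde{\mathbf{u}}_1)=\theta_2(\tilde m_2,\tilde{\mathbf{u}}_2)=1,\qquad
\tilde{\mathbf{v}}=\phi(\tilde{\mathbf{w}})+\mathbf{b}_1(\tilde m_1,\tilde{\mathbf{u}}_1)+\mathbf{b}_2(\tilde m_2,\tilde{\mathbf{u}}_2).
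\end{align*}
If exactly one message pair occurs among the accepted candidates, the decoder outputs it. Otherwise it declares an error.

\textbf{Error Analysis:}
Fix the messages $(m_1,m_2)$. We first show that $\EE|\Lambda_i-1|\to0$. For $\mathbf{d}\in G^{nl}$, let
\begin{align*}
F_{\mathbf{d}}=\{\chi(\mathbf{d}):\chi\in\mathrm{Hom}(G^{nl},G)\}.
\end{align*}
This subgroup belongs to $\mathcal{F}(G)$, as we see by composing $\chi$ with endomorphisms. It contains every coordinate of $\mathbf{d}$, as we see by taking projections. The coordinates of $\phi$ are independent and uniform on $\mathrm{Hom}(G^{nl},G)$, so $\phi(\mathbf{d})$ is uniform on $F_{\mathbf{d}}^{nL}$.

Condition on $(\mathbf{s}_i,\mathbf{q})$. Every $\lambda_i(\xi)$ has mean one given $\phi$. Consider two triples $\xi$ and $\xi'$. If $\mathbf{u}\neq\mathbf{u}'$, then $\lambda_i(\xi)$ and $\lambda_i(\xi')$ are independent given $\phi$, and hence uncorrelated. If $\mathbf{u}=\mathbf{u}'$, then
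\begin{align*}
\EE\,\lambda_i(\xi)\lambda_i(\xi')&=2^{n\rho_i}|G|^{nL}\Pr\{\phi(\mathbf{w}-\mathbf{w}')=\mathbf{v}-\mathbf{v}'\}\\
&\leq\sum_{F\in\mathcal{F}(G)}2^{n\rho_i}|G/F|^{nL}\,\mathbf{1}\{[\mathbf{v}]_F=[\mathbf{v}']_F,\ [\mathbf{w}]_F=[\mathbf{w}']_F\},
\end{align*}
because the term $F=F_{\mathbf{w}-\mathbf{w}'}$ alone gives equality. Call $\xi$ \textit{light} if
\begin{align*}
\mathsf{P}(\mathbf{u},[\mathbf{v}]_F,[\mathbf{w}]_F|\mathbf{s}_i,\mathbf{q})\leq2^{-n(\rho_i+1/2)}|G/F|^{-nL}\qquad\text{for all }F\in\mathcal{F}(G).
\end{align*}
Summing first over $\xi'$, we find that the part of $\Lambda_i$ contributed by the light triples has variance at most $|\mathcal{F}(G)|2^{-n/2}$. The remaining part is non-negative, and its mean is the conditional probability that $\xi$ is not light. Averaging over $(\mathbf{s}_i,\mathbf{q})$ gives
\begin{align*}
\EE|\Lambda_i-1|\leq|\mathcal{F}(G)|^{1/2}2^{-n/4}+2\,\mathsf{P}\{\xi_i\text{ is not light}\}.
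\end{align*}
This tends to zero by \eqref{eq:cover} and the law of large numbers.

Next, consider the product of $\mathsf{P}$ with the law of $\phi$ and the tables. Let $\mathsf{P}^*$ have density $\lambda_1(\xi_1)\lambda_2(\xi_2)$ with respect to this product. For fixed sequences, the two factors are independent with mean one given $\phi$. So $\mathsf{P}^*$ is a probability measure under which the sequences have law $\mathsf{P}$. By \eqref{eq:factor}, for each fixed codebook and pair of state sequences, $\mathsf{P}^*$ equals $\Lambda_1\Lambda_2$ times the actual law of the system. The $\ell_1$ distance between the two laws is therefore
\begin{align*}
\EE|\Lambda_1\Lambda_2-1|\leq\EE|\Lambda_1-1|+\EE\big[\Lambda_1|\Lambda_2-1|\big]=\EE|\Lambda_1-1|+\EE|\Lambda_2-1|\to0,
\end{align*}
where the equality follows by averaging over the first user's table. Hence it suffices to bound the error under $\mathsf{P}^*$.

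Under $\mathsf{P}^*$, with probability tending to one, the true tuple $(m_1,m_2,\mathbf{u}_1,\mathbf{u}_2,\mathbf{v}_1+\mathbf{v}_2,\mathbf{w}_1+\mathbf{w}_2)$ is an accepted candidate, and the empirical costs are at most $\tau_i+\epsilon$. Condition on the sequences, on $\phi$, and on the two table entries indexed by $(m_i,\mathbf{u}_i)$. The density involves no other entries, so these remain independent with their original distribution.

For a candidate with a wrong message pair, let $\mathcal{I}=\{i:(\tilde m_i,\tilde{\mathbf{u}}_i)\neq(m_i,\mathbf{u}_i)\}$. This set is active, since a user of rate zero has only one message. The candidate is accepted with probability
\begin{align*}
2^{-n\sum_{i\in\mathcal{I}}\rho_i}\,|G|^{-nL}.
\end{align*}
The number of candidates with a given $\mathcal{I}$ is at most $2^{n(a_{\mathcal{I}}+\delta(\epsilon))}$, where $a_{\mathcal{I}}$ is the left-hand side of \eqref{eq:pack} and $\delta(\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$, the union bound tends to zero by \eqref{eq:pack}.

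Thus the probability of a decoding error or an excess cost tends to zero. Fixing the codebook and the encoders' private randomness gives deterministic codes with the same property, on average over the messages. The cost functions are bounded, so the expected costs are eventually at most $\tau_i+2\epsilon$.
\end{proof}

\begin{corollary}\label{cor:contains}
$\mathcal{R}$ contains the region of Proposition \ref{prop:HSP}, the finite-field region of \cite{PP}, and the region of \cite{Jafar}.
\end{corollary}
\begin{proof}
Let all registers be constant, and take the least $\kappa$ satisfying \eqref{eq:kappa}. For $G=\ZZ_{p^r}$, this gives $\Gamma=\Gamma_{QGC}$; if no such $\kappa$ exists, then $\Gamma_{QGC}=-\infty$. For the additive group of a field and uniform $W_i$, it gives $\Gamma=\min_iH(V_i|U_iS_iQ)-H(T|YU_1U_2Q)$. The trivial group gives Jafar's region.
\end{proof}

\begin{corollary}\label{cor:uniform}
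Suppose that, in a chained test channel, each $U_i$ is constant and each $V_i$ is uniform given $(S_i,N_i,Q)$. Then $\mathcal{R}$ contains all pairs with $R_1+R_2\leq\log|G|-H(T|YZQ)$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:kappa} holds with $\kappa=0$.
\end{proof}

We say that the channel \textit{depends on $x_1$} if $P(y|x_1,x_2,s_1,s_2)$ is a non-constant function of $x_1$ for some $(y,x_2,s_1,s_2)$. Dependence on $x_2$ is defined likewise.

\begin{theorem}\label{thm:positive}
Consider a MAC with independent states. Suppose that there are no cost constraints, or that $\tau_i>\EE\min_xc_i(x,S_i)$ for $i=1,2$. The following are equivalent:
\begin{enumerate}
\item $\mathcal{R}$ contains a pair with $R_1>0$ and $R_2>0$;
\item $\mathcal{C}$ contains such a pair;
\item the channel depends on $x_1$ and on $x_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:positive}.
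\end{proof}

\section{Examples}
In both examples there are no cost constraints. The inputs and the states take values in a finite Abelian group $G$, the states are uniform, and
\begin{align*}
A=S_1+X_2,\qquad B=S_2+X_1,\qquad \nu\triangleq\log|G|.
\end{align*}
We use the following choice for the encoders. Let $Q,U_i,W_i$ be constant, and let $K_1,K_2,S_1,S_2,X_1,X_2$ be independent and uniform on $G$. Set
\begin{equation}\label{eq:choice}
\begin{aligned}
K_1'&=S_1,&\quad V_1&=X_1-K_1,&\quad N_1&=K_1,\\
K_2'&=X_2,&\quad V_2&=S_2-K_2,&\quad N_2&=K_2'.
\end{aligned}
\end{equation}
Then $S_i$ is independent of $N_i$, and $V_i$ is uniform given $(S_i,N_i)$. The variables $A$, $B$ and $K_1+K_2$ are independent and uniform, and
\begin{align}\label{eq:T}
T=B-(K_1+K_2),\qquad K_1'+K_2'=A.
\end{align}

\begin{example}\label{ex:crossed}
Let $P_0$ and $P_1$ be two channels with input alphabet $G$, and let $I_0$ and $I_1$ be their mutual informations under the uniform input. Let $E$ be a Bernoulli$(\beta)$ variable, independent of the inputs and the states. Let $D$ be the output of $P_E$ with input $A$. The receiver observes
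\begin{align*}
Y=\begin{cases}(E,D,B)&\text{if }E=1,\\ (E,D)&\text{if }E=0.\end{cases}
\end{align*}
\end{example}
Write $D^{(e)}$ for the output of $P_e$. Recall that $P_0$ is \textit{less noisy} than $P_1$ if $I(J;D^{(0)})\geq I(J;D^{(1)})$ for every joint law of an auxiliary variable $J$ and the input. This holds, for instance, when $P_1$ is a degraded version of $P_0$.

\begin{theorem}\label{thm:crossed}
In Example \ref{ex:crossed}, suppose that one of $P_0,P_1$ is less noisy than the other. Then
\begin{align*}
\mathcal{R}=\mathcal{C}=\big\{(R_1,R_2):R_1+R_2\leq\beta I_1+\beta(1-\beta)\max\{I_0-I_1,0\}\big\},
\end{align*}
whereas $\Sigma_1=\beta I_1$. In particular, if $0<\beta<1$ and $I_0>I_1$, the earlier regions are strictly smaller than $\mathcal{R}$.
\end{theorem}
\begin{proof}
Use \eqref{eq:choice}, with $Z$ as in Remark \ref{rem:lastoutput}. By \eqref{eq:T}, the pair $(K_1+K_2,Z)$ has the law of $(A,Y)$. It is independent of $(A,B,Y)$. When $E=0$, the variable $B$ is uniform given $(Y,Z,K_1+K_2)$, and hence so is $T$. When $E=1$, the receiver knows $B$. Therefore
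\begin{align*}
H(T|YZ)=(1-\beta)\nu+\beta H(A|Y)=\nu-\beta\big(\beta I_1+(1-\beta)I_0\big).
\end{align*}
By Corollary \ref{cor:uniform}, $\mathcal{R}$ contains all pairs with $R_1+R_2\leq\beta I_1+\beta(1-\beta)(I_0-I_1)$.

Alternatively, keep the same inputs, let the registers be constant, and put $V_1=X_1-S_1$ and $V_2=S_2-X_2$. Then $T=B-A$ and $H(T|Y)=\nu-\beta I_1$, so $\mathcal{R}$ contains all pairs with $R_1+R_2\leq\beta I_1$. Taking $J_i=V_i$ in \eqref{eq:Sigma} also shows that $\Sigma_1\geq\beta I_1$. The upper bounds on $\mathcal{C}$ and $\Sigma_1$ are proved in Appendix \ref{app:crossed}.
\end{proof}

Let $P_0$ be noiseless and let $P_1$ have a constant output. Then the receiver sees exactly one of $A$ and $B$. The earlier regions equal $\{(0,0)\}$, while the sum-capacity is $\beta(1-\beta)\log|G|$. The switch channel is the case $G=\ZZ_2$ and $\beta=1/2$.

\begin{remark}
On the switch channel, every scheme that uses the states causally has rate zero. This includes the schemes of \cite{LS,LSY}. Indeed, with causal encoders, each of $A_t$ and $B_t$ is uniform given $(M_1,M_2,Y^{t-1},E_t)$. Hence $Y^n$ is independent of the messages.
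\end{remark}

In Example \ref{ex:crossed}, the decoder's register holds only the last output. In the next example, it carries information across arbitrarily many slots.

\begin{example}\label{ex:fading}
Let $G$ be the additive group of a finite field $\FF$, and let $0<\alpha\leq1/2$. The receiver observes
\begin{align*}
Y=\begin{cases}(\mathrm{a},\,A)&\text{with probability }\alpha,\\ (\mathrm{b},\,B)&\text{with probability }\alpha,\\ (\mathrm{c},\,h,\,A+hB)&\text{with probability }1-2\alpha,\end{cases}
\end{align*}
where $h$ is uniform on $\FF\setminus\{0\}$. The label in $\{\mathrm{a},\mathrm{b},\mathrm{c}\}$ and the coefficient $h$ are independent of each other, of the inputs, and of the states.
\end{example}

\begin{theorem}\label{thm:fading}
In Example \ref{ex:fading},
\begin{align*}
\{R_1+R_2\leq\alpha\nu/2\}\subseteq\mathcal{R}\subseteq\mathcal{C}\subseteq\{R_1+R_2\leq\alpha\nu/2+\log3\},
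\end{align*}
and $\Sigma_k\leq(k-1)\alpha^2\nu+\log3$ for every $k\geq1$. In particular, for $\nu\geq4$ and $\alpha=\nu^{-1/2}$, the region $\mathcal{R}$ achieves the sum-rate $\sqrt{\nu}/2$, while the $k$-letter extensions of the earlier regions achieve at most $k-1+\log3$.
\end{theorem}
\begin{proof}
Use \eqref{eq:choice}. Let $Z$ equal either $K_1+K_2$ or an erasure symbol $*$, according to an independent fair coin. Put $Z'=A$ if the label is $\mathrm{a}$, or if the label is $\mathrm{c}$ and $Z\neq*$. Otherwise put $Z'=*$. This is a function of $(Z,Y,T)$: when the label is $\mathrm{c}$ and $Z\neq*$, equation \eqref{eq:T} gives $A=(A+hB)-h(T+Z)$.

The event $\{Z'\neq*\}$ is independent of $(K_1',K_2')$ and has probability $\alpha+(1-2\alpha)/2=1/2$. On this event, $Z'=K_1'+K_2'$. So property 2) of Definition \ref{def:chain} holds.

With probability $\alpha/2$, the label is $\mathrm{b}$ and $Z\neq*$, in which case $T=B-Z$ is known. Hence $H(T|YZ)\leq(1-\alpha/2)\nu$, and Corollary \ref{cor:uniform} gives the first inclusion. The upper bounds on $\mathcal{C}$ and $\Sigma_k$ are proved in Appendix \ref{app:fading}.
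\end{proof}

\section{Conclusion}
A single-letter achievable region for the two-user MAC with independent non-causal states was derived. It contains the QGC region, and it equals the capacity region of a class of channels on which the earlier regions can reduce to the origin. No extension of those regions to a fixed number of letters achieves a constant fraction of its sum-rate on all channels. We have not bounded the auxiliary alphabets, and we do not claim that the region is optimal in general.

\appendices
\section{Proof of Theorem \ref{thm:positive}}\label{app:positive}
Theorem \ref{thm:main} shows that 1) implies 2). If the channel does not depend on $x_i$, then $Y^n$ is independent of $M_i$. So 2) implies 3).

Assume 3), and suppose first that there are no cost constraints. Let $\mu_i(x,s)=p(s)/|\mathcal{X}_i|$ on $\mathcal{X}_i\times\mathcal{S}_i$. For functions $f$ on $\mathcal{X}_1\times\mathcal{S}_1$ and $g$ on $\mathcal{X}_2\times\mathcal{S}_2$, define
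\begin{align*}
\langle f,g\rangle_y=\sum_{x_1,s_1,x_2,s_2}\mu_1(x_1,s_1)\mu_2(x_2,s_2)f(x_1,s_1)g(x_2,s_2)P(y|x_1,x_2,s_1,s_2).
\end{align*}
Since the channel depends on $x_1$, there are letters with $P(y^*|x^+,\bar x_2,s_1^*,\bar s_2)\neq P(y^*|x^-,\bar x_2,s_1^*,\bar s_2)$. Let $f_1$ equal $\pm1$ at $(x^\pm,s_1^*)$ and zero elsewhere, and let $g_2$ be the indicator of $(\bar x_2,\bar s_2)$. Then $\langle f_1,g_2\rangle_{y^*}\neq0$. In the same way, we obtain an output $z^*$, an indicator $g_1$, and a function $f_2$ supported on a single state $s_2^*$, with $\langle g_1,f_2\rangle_{z^*}\neq0$. Note that $|f_i|\leq1$ and $\sum_xf_i(x,s)=0$ for every $s$.

Take $G=\ZZ_2$, with $Q,U_i,W_i$ constant. For user 1, let $N_1=K_1$ and $K_1'=(X_1,S_1)$ be independent with law $\mu_1$. Draw $V_1$ so that
\begin{align*}
\EE\big[(-1)^{V_1}\,\big|\,K_1,X_1,S_1\big]=g_1(K_1)f_1(X_1,S_1).
\end{align*}
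For user 2, let $K_2$ and $N_2=K_2'$ be uniform on $\mathcal{X}_2$, with $K_2,K_2',S_2$ independent. Put $X_2=K_2'$ if $S_2=s_2^*$, and otherwise let $X_2$ be a fresh uniform letter. Then $(X_2,S_2)$ has law $\mu_2$, and
\begin{align}\label{eq:f2}
\EE\big[f_2(K_2',s_2^*)\,\big|\,X_2,S_2\big]=f_2(X_2,S_2),
\end{align}
both sides being zero when $S_2\neq s_2^*$. Draw $V_2$ so that
\begin{align*}
\EE\big[(-1)^{V_2}\,\big|\,K_2,K_2',X_2,S_2\big]=f_2(K_2,s_2^*)g_2(X_2,S_2).
\end{align*}
Averaging over $X_1$ and over $K_2$, respectively, shows that $V_i$ is uniform given $(S_i,N_i)$ for $i=1,2$.

Choose $Z$ as in Remark \ref{rem:lastoutput}. The triple $(K_1,K_2,Z)$ is independent of $(X_1,S_1,X_2,S_2,Y)$ and has the law of $(K_1',K_2',Y)$. Using \eqref{eq:f2}, we obtain
\begin{align*}
\EE\big[(-1)^T\mathbf{1}\{Z=z^*,Y=y^*\}\big]
&=\EE\big[g_1(K_1)f_2(K_2,s_2^*)\mathbf{1}\{Z=z^*\}\big]\,\langle f_1,g_2\rangle_{y^*}\\
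&=\langle g_1,f_2\rangle_{z^*}\langle f_1,g_2\rangle_{y^*}\neq0.
\end{align*}
So $H(T|YZ)<1$, and Corollary \ref{cor:uniform} gives 1).

With cost constraints, let $Q$ select this test channel with a small probability $\eta>0$. Otherwise, use inputs of least cost, constant encoder registers and independent uniform $V_i$, and again apply Remark \ref{rem:lastoutput}. For small $\eta$ the budgets are met, and still $H(T|YZQ)<1$. \hfill$\square$

\section{Upper Bounds for Theorem \ref{thm:crossed}}\label{app:crossed}
We begin with two facts that hold in both examples. First, fix a code and let $M=(M_1,M_2)$. The sequence $S_1^n$ is uniform and independent of $(M,X_2^n)$, and symmetrically for $S_2^n$. Hence
\begin{align}\label{eq:uniform}
\text{each of $A^n$ and $B^n$ is uniform on $G^n$ given $M$.}
\end{align}
Second, fix a PMF in \eqref{eq:Sigma}, and let $J=(J_1,J_2,Q)$ and $\Delta=\max_iI(J_i;S_i^k|Q)$. Then $H(A^k|J)\geq H(S_1^k|JX_2^k)=H(S_1^k|J_1Q)$. This and the symmetric bound give
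\begin{align}\label{eq:Delta}
H(A^k|J)\geq k\nu-\Delta,\qquad H(B^k|J)\geq k\nu-\Delta.
\end{align}

The next lemma uses exchange and sampling arguments familiar from the study of submodular functions; compare \cite{FMV}. For $e\in\{0,1\}^n$, let $B_e=(B_t:e_t=1)$. Let $D^e$ be the sequence obtained by passing each $A_t$ independently through $P_{e_t}$. The all-one vector is denoted by $1^n$.

\begin{lem}\label{lem:exchange}
Let $(A^n,B^n,\Omega)$ have an arbitrary joint law, and put $f(e,e')=H(B_e|D^{e'}\Omega)$. Let $E^n$ be i.i.d.\ Bernoulli$(\beta)$.
\begin{enumerate}
\item If $P_0$ is less noisy than $P_1$, then $\EE f(E^n,E^n)\geq\beta\,\EE f(1^n,E^n)$.
\item If $P_1$ is less noisy than $P_0$, then $\EE f(E^n,E^n)\geq\beta f(1^n,1^n)$.
\end{enumerate}
\end{lem}
\begin{proof}
By the chain rule, $f(e,e')\geq\sum_te_tH(B_t|B^{t-1}D^{e'}\Omega)$. So, for every fixed $e'$,
\begin{align}\label{eq:sample}
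\EE f(E^n,e')\geq\beta f(1^n,e').
\end{align}

For part 1), fix $t$ and all other coordinates of $e$ and $e'$. Write $f_t(x,x')$ for the value of $f$ at $(e_t,e_t')=(x,x')$. Then
\begin{align*}
f_t(1,x')-f_t(0,x')=H(B_t|D_t^{(x')}\Omega'),
\end{align*}
where $\Omega'$ consists of $\Omega$ and the other coordinates of $B_e$ and $D^{e'}$. The Markov chain $(B_t,\Omega')\leftrightarrow A_t\leftrightarrow D_t^{(x')}$ holds. Applying the less-noisy condition for each value of $\Omega'$ shows that this difference is at least as large for $x'=1$ as for $x'=0$. Thus, for an independent copy $\tilde E^n$ of $E^n$,
\begin{align*}
\EE f_t(E_t,E_t)-\EE f_t(E_t,\tilde E_t)=\beta(1-\beta)\big[f_t(1,1)-f_t(0,1)-f_t(1,0)+f_t(0,0)\big]\geq0.
\end{align*}
Replacing the coordinates one at a time gives $\EE f(E^n,E^n)\geq\EE f(E^n,\tilde E^n)$. Now apply \eqref{eq:sample}.

For part 2), changing a coordinate of $e'$ from $0$ to $1$ cannot increase $f$, again by the less-noisy condition. So $f(e,e)\geq f(e,1^n)$, and \eqref{eq:sample} applies.
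\end{proof}

\textit{The bound on $\mathcal{C}$.}
Apply Lemma \ref{lem:exchange} with $\Omega=M$. By \eqref{eq:uniform}, the pair $(E^n,D^n)$ is independent of $M$. Hence
\begin{align*}
I(M;Y^n)=I(M;B_{E^n}|E^nD^n)\leq n\beta\nu-\EE f(E^n,E^n).
\end{align*}
By \eqref{eq:uniform} and data processing, for every $e$,
\begin{align*}
f(1^n,e)=n\nu-I(B^n;D^e|M)\geq n\nu-I(A^n;D^e|M)=n\nu-\sum_{t=1}^nI_{e_t}.
\end{align*}
If $P_0$ is less noisy than $P_1$, then $I_0\geq I_1$, and we get $I(M;Y^n)\leq n\beta(\beta I_1+(1-\beta)I_0)$. If $P_1$ is less noisy than $P_0$, then $I_1\geq I_0$, and we get $I(M;Y^n)\leq n\beta I_1$. Fano's inequality completes the converse.

\textit{The bound on $\Sigma_1$.}
By \eqref{eq:Delta}, $I(J;A)\leq\Delta$ and $I(J;B)\leq\Delta$. Since $A$ is uniform, $I(J;D^{(1)}|B)\leq I(JB;D^{(1)})\leq I_1$. Therefore
\begin{align*}
I(J_1J_2;Y|Q)\leq I(J;Y)=(1-\beta)I(J;D^{(0)})+\beta\big[I(J;B)+I(J;D^{(1)}|B)\big]\leq\Delta+\beta I_1,
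\end{align*}
which gives $\Sigma_1\leq\beta I_1$. \hfill$\square$

\section{Upper Bounds for Theorem \ref{thm:fading}}\label{app:fading}
The following lemma is a form of the standard collision argument for universal hashing.

\begin{lem}\label{lem:hash}
Let $\mathcal{N}$ be a set of positions. Let $\mathbf{h}=(h_t:t\in\mathcal{N})$ be i.i.d.\ uniform on $\FF\setminus\{0\}$ and independent of $(A_{\mathcal{N}},B_{\mathcal{N}},O,\Omega)$, where $O$ and $\Omega$ are arbitrary. Put $C_t=A_t+h_tB_t$. Then
\begin{align*}
H(OC_{\mathcal{N}}|\mathbf{h}\Omega)\geq\max\{H(OA_{\mathcal{N}}|\Omega),\,H(OB_{\mathcal{N}}|\Omega)\}-|\mathcal{N}|\log3.
\end{align*}
\end{lem}
\begin{proof}
Consider first one position, with $O$ and $\Omega$ constant. Let $r_h$ be the PMF of $A+hB$ for a fixed $h$. Two distinct pairs $(a,b)$ and $(a',b')$ satisfy $a+hb=a'+hb'$ for at most one $h$. Hence
\begin{align*}
\EE_h\,r_h(a+hb)\leq p_{AB}(a,b)+\frac1{|\FF|-1}\leq p_A(a)+\frac1{|\FF|-1}.
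\end{align*}
Two applications of Jensen's inequality give
\begin{align*}
H(A+hB|h)&\geq-\EE\log\Big(p_A(A)+\frac1{|\FF|-1}\Big)=H(A)-\EE\log\Big(1+\frac1{(|\FF|-1)p_A(A)}\Big)\\
&\geq H(A)-\log\Big(1+\frac{|\FF|}{|\FF|-1}\Big)\geq H(A)-\log3.
\end{align*}
In general, apply this bound to $C_t$, conditionally on $O$, $\Omega$, and the symbols and coefficients at the other positions. By the chain rule, replacing $C_t$ by $A_t$ raises the joint entropy by at most $\log3$. Repeat this for every $t\in\mathcal{N}$. The argument for $B$ is the same, using $p_{AB}(a,b)\leq p_B(b)$.
\end{proof}

Let $\mathcal{A}$, $\mathcal{B}$ and $\mathcal{N}$ be the sets of positions with labels $\mathrm{a}$, $\mathrm{b}$ and $\mathrm{c}$. Below, entropies are computed for fixed sets, and $\EE$ averages over the sets.

\textit{The bound on $\mathcal{C}$.}
Given $\mathcal{N}$, each remaining position lies in $\mathcal{B}$ independently with probability $1/2$. Apply part 1) of Lemma \ref{lem:exchange} to these positions, with $P_0$ noiseless, $P_1$ constant, $\beta=1/2$ and $\Omega=(M,\mathbf{h},C_{\mathcal{N}})$. This gives
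\begin{align*}
\EE H(B_{\mathcal{B}}|A_{\mathcal{A}}C_{\mathcal{N}}M\mathbf{h})\geq\tfrac12\EE H(B_{\mathcal{N}^c}|A_{\mathcal{A}}C_{\mathcal{N}}M\mathbf{h}).
\end{align*}
Adding $\EE H(A_{\mathcal{A}}C_{\mathcal{N}}|M\mathbf{h})$ to both sides, and then using Lemma \ref{lem:hash} and \eqref{eq:uniform}, we obtain
\begin{align*}
\EE H(A_{\mathcal{A}}B_{\mathcal{B}}C_{\mathcal{N}}|M\mathbf{h})
&\geq\tfrac12\EE H(A_{\mathcal{A}}C_{\mathcal{N}}|M\mathbf{h})+\tfrac12\EE H(B_{\mathcal{N}^c}C_{\mathcal{N}}|M\mathbf{h})\\
&\geq\tfrac12\EE H(A_{\mathcal{A}\cup\mathcal{N}}|M)+\tfrac12H(B^n|M)-n\log3\\
&=n\nu-n\alpha\nu/2-n\log3.
\end{align*}
The labels and the coefficients are independent of $M$, and the $n$ observed field elements have entropy at most $n\nu$. So $I(M;Y^n)\leq n(\alpha\nu/2+\log3)$, and Fano's inequality gives the bound.

\textit{The bound on $\Sigma_k$.}
Now the block has length $k$, and $J,\Delta$ are as in \eqref{eq:Delta}. If $\mathcal{A}=\emptyset$, Lemma \ref{lem:hash} gives
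\begin{align*}
H(B_{\mathcal{B}}C_{\mathcal{N}}|J\mathbf{h})\geq H(B^k|J)-k\log3\geq k\nu-\Delta-k\log3.
\end{align*}
If $\mathcal{A}\neq\emptyset$, we discard $B_{\mathcal{B}}$ and obtain
\begin{align*}
H(A_{\mathcal{A}}B_{\mathcal{B}}C_{\mathcal{N}}|J\mathbf{h})\geq H(A_{\mathcal{A}\cup\mathcal{N}}|J)-k\log3\geq k\nu-\Delta-|\mathcal{B}|\nu-k\log3.
\end{align*}
Finally, $\EE[|\mathcal{B}|\mathbf{1}\{\mathcal{A}\neq\emptyset\}]\leq\EE[|\mathcal{A}||\mathcal{B}|]=k(k-1)\alpha^2$. Hence
\begin{align*}
I(J_1J_2;Y^k|Q)\leq k\nu-\EE H(A_{\mathcal{A}}B_{\mathcal{B}}C_{\mathcal{N}}|J\mathbf{h})\leq\Delta+k(k-1)\alpha^2\nu+k\log3.
\end{align*}
Subtracting $\Delta$ and dividing by $k$ gives the bound on $\Sigma_k$. The last statement of the theorem follows from Lemma \ref{lem:Sigma}. \hfill$\square$

\end{document}
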